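# On the Variance-Stabilizing Risk Formula and the Minimax Estimation of Lipschitz Surfaces with Bounded Positive Curvature

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nishida and Kanazawa (2011) stabilize the variance of the local linear estimator by prescribing the determinant of its bandwidth matrix. With two covariates and the best full matrix, the resulting asymptotic MISE has order $J^{1/3}n^{-2/3}$, where $J=\int(\det\nabla^2m)_+$. We prove that this functional also governs the finite-sample minimax risk. Suppose that the design density on the unit square and the error variance are bounded. Then one estimator has MISE at most $C(1+J)^{1/3}n^{-2/3}\log^6n$ at every $C^2$ function with $|m|\le1$ and $|\nabla m|\le1$. Neither convexity nor a bound on the Hessian is needed. The proof rests on an extension, up to logarithms, of Bronshtein's planar entropy bound from convex functions to this class, which contains all such saddle surfaces. For Gaussian errors, with design density and error variance also bounded below, we prove three converses. The bound is minimax up to the logarithm for $J\le\sqrt n$. If $J$ is replaced by the functional of the MSE minimizing bandwidth, the minimax rate falls to the Lipschitz rate. With three or more covariates it falls to the Lipschitz rate even when the variance-stabilizing functional is zero. Our estimator is an aggregate over nets, and we do not claim that it is homoscedastic or fast to compute.

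## 1 Introduction

Consider the problem of recovering the conditional mean of a response from $p\ge2$ random covariates. We observe i.i.d. pairs $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, with

$$Y_i=m(\mathbf X_i)+U_i,\qquad E[U_i|\mathbf X_i]=0,\qquad E[U_i^2|\mathbf X_i=\mathbf x]=\sigma^2(\mathbf x),$$

where $\mathbf X_i$ has density $f$ on $I^p$, $I=[0,1]$. The assumptions are listed in Appendix 1. An estimator is judged by

$$MISE(m,\widehat m)=E\int_{I^p}(\widehat m-m)^2f\,d\mathbf x .$$

Take a spherically symmetric kernel $K$ with second moment $\mu_2$, and a positive definite bandwidth matrix $\mathbf H$. By Ruppert and Wand (1994), the local linear (henceforth LL) estimator has asymptotic MSE

$$\frac{\sigma^2(\mathbf x)\int K^2}{nf(\mathbf x)\det\mathbf H}+\frac{\mu_2^2}{4}\left[\operatorname{trace}\left(\mathbf H^2\nabla^2m(\mathbf x)\right)\right]^2. \tag{1}$$

Its integral against $f$ is called the AMISE. The principle of Fan and Gijbels (1992) is to minimize (1) at each point. Nishida and Kanazawa (2011) instead impose the variance-stabilizing (henceforth VS) constraint $\det\mathbf H(\mathbf x)=h_0^p\sigma^2(\mathbf x)/f(\mathbf x)$. They then optimize the constant $h_0$ and the local shape of a diagonal $\mathbf H$. Nishida (2017) pursues the same aim by skewing.

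We allow full matrices. Among positive definite $\mathbf A$ with determinant one, the infimum of $[\operatorname{trace}(\mathbf A\nabla^2m)]^2$ is $p^2|\det\nabla^2m|^{2/p}$ if the Hessian is positive or negative definite. Otherwise it is zero. This dichotomy is familiar from Terrell and Scott (1992). For $\theta>0$ put

$$J_\theta(m)=\int_{\{\mathbf x\in I^p:\ \nabla^2m(\mathbf x)\text{ definite}\}}|\det\nabla^2m|^\theta\,d\mathbf x .$$

When $f$ and $\sigma^2$ are bounded above and below, the infimum of the AMISE with and without the VS constraint is, respectively,

$$AMISE_{VS}\asymp J_{2/p}(m)^{\frac p{p+4}}\,n^{-\frac4{p+4}},\qquad AMISE_{var}\asymp J_{2/(p+4)}(m)\,n^{-\frac4{p+4}}. \tag{2}$$

Competing bandwidths are ranked by formulas such as (2). These formulas are derived for a fixed $m$ and a fixed field of window shapes, with remainders that depend on both. The functionals in (2) bound no second derivative, and they vanish at every function whose Hessian is nowhere definite, however rough it is. So it is unclear whether a small AMISE means that $m$ can be estimated well, by any method, at a given sample size.

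We answer this question for both formulas and every $p\ge2$. Some first-order condition is needed, because every function of one coordinate has $J_\theta=0$. Let

$$\mathcal L_p=\{m\in C^2(I^p):|m|\le1,\ |\nabla m|\le1\},\qquad \mathcal F_p(\theta,\kappa)=\{m\in\mathcal L_p:J_\theta(m)\le\kappa\},$$

and let $R_n(p,\theta,\kappa)$ be the minimax MISE over $\mathcal F_p(\theta,\kappa)$. Under all the assumptions of Appendix 1, which include Gaussian errors, we obtain the following orders.

| Dimension | Constraint | Minimax MISE |
|---|---|---|
| $p=2$ | $\theta=1$ (the VS exponent), $0\le\kappa\le\sqrt n$ | $(1+\kappa)^{1/3}n^{-2/3}$, up to $\log^6n$ |
| $p=2$ | $0<\theta<1$ (the MSE minimizing exponent is $1/3$), $\kappa>0$ | $n^{-1/2}$ |
| $p\ge3$ | $\theta>0$, $\kappa\ge0$ | $n^{-2/(p+2)}$ |

The last two rates are those of the whole of $\mathcal L_p$. Thus in the plane, variance stabilization produces exactly the smallest exponent $\theta$ at which a bound on $J_\theta$ improves the rate.

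The first row is the main result. The rate $n^{-2/3}$ is known for two kinds of subclasses of $\mathcal F_2(1,\kappa)$. The first is defined by a bound on a norm of the Hessian, as in Stone (1982). The second consists of the convex functions, which have $J_1\le\pi$. For these the rate follows from the entropy bound of Bronshtein (1976); see Han and Wellner (2016) and Kur and Putterman (2022) for the later theory. For the full class we know of no earlier bound better than the Lipschitz rate $n^{-1/2}$, even when $\kappa=0$.

Related work addresses different questions. Lepski (2015) uses varying diagonal bandwidths to adapt over anisotropic classes defined by smoothness along the coordinate axes. Devroye and Lugosi (2000) show that the best variable bandwidth of a density estimator cannot in general be imitated from data. Integrals of powers of $|\det\nabla^2m|$ govern the error of optimal anisotropic triangulations, but those estimates are asymptotic for a fixed function; see Mirebeau and Cohen (2010).

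Section 2 proves the entropy bound. Section 3 derives the risk bound and the three converses, and section 4 discusses their scope. The estimator is given in Appendix 2.

## 2 Entropy under the variance-stabilizing functional

In this section $p=2$, so that $J_1(m)=\int(\det\nabla^2m)_+$. We write $\mathbf x=(t,u)$ and denote partial derivatives by $m_t,m_u$. The $u$-axis is vertical. Constants $c,C$ are absolute. Let $N(\epsilon,\mathcal F)$ be the least number of balls of radius $\epsilon$ in $L^2(I^2)$ that cover $\mathcal F$.

**Proposition 1.** *For all $\kappa\ge0$ and $0<\epsilon\le1/2$,*

$$\log N(\epsilon,\mathcal F_2(1,\kappa))\le C\,\frac{\sqrt{1+\kappa}}{\epsilon}\,\log^9\frac1\epsilon .$$

**Remark 1.** The case $\kappa=0$ covers the saddle surfaces in $\mathcal L_2$, that is, the functions with $\det\nabla^2m\le0$. These include every solution in $\mathcal L_2$ of every equation $\operatorname{trace}(\mathbf A(\mathbf x)\nabla^2m)=0$ with $\mathbf A(\mathbf x)$ positive definite. The coefficients need no regularity and no ellipticity constant. Up to logarithms, all these functions together have the entropy of the Lipschitz functions of one variable.

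**Remark 2.** A surface with $\det\nabla^2m=0$ is ruled, and its gradient is constant along the rulings (Hartman and Nirenberg 1959, Pogorelov 1973). Lemma 1 below is a quantitative form of this fact. We apply it to the oscillations of $m$ at vertical scale $w$, in strips of horizontal length $\tau$. The area $\tau w$ is the same at every scale, in analogy with the VS constraint.

Let $S$ be a compact interval. A *ruled step function* on $S\times I$ is a function

$$G(t,u)=\sum_{i=1}^k\delta_i\,1\{u>\lambda_i(t)\},$$

where the $\lambda_i$ are affine, $0\le\lambda_1\le\dots\le\lambda_k\le1$ on $S$, and $|\delta_1+\dots+\delta_j|\le2$ for all $j$. The number $k\ge0$ is unrestricted.

**Lemma 1.** *Let $M\ge1$, let $S$ have length at most $\tau$, and put $R=S\times I$. Suppose that $m\in C^\infty(R)$, $|\nabla m|\le1$ and $\int_R|\det\nabla^2m|\le\tau M$. Let $\Delta\ge20\tau\sqrt M$ and $W=\tau^2M/\Delta$. Then there is a ruled step function $G$ such that, for almost every $t\in S$ and some number $c(t)$,*

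$$\int_{1/4}^{3/4}\Big(|m_u(t,u)-c(t)-G(t,u)|-4\Delta\Big)_+du\le8W. \tag{3}$$

**Proof.** *Step 1. Level curves of $m_u$.* For almost every $q_0$, Sard's theorem shows that each level in $q_0+\Delta\mathbb Z$ is a regular value of $m_u$, both on $R$ and on each side of $R$, and is not attained at a corner. The level sets then consist of finitely many disjoint smooth curves. Each curve is either closed and interior to $R$, or meets $\partial R$ exactly at its two endpoints.

Give a curve $\gamma$ the weight $e(\gamma)=\tau\int_\gamma|dm_t|$. By the coarea formula,

$$\int_{\mathbb R}dq\int_{\{m_u=q\}}|dm_t|=\int_R|\det\nabla^2m| .$$

Averaging over $q_0\in[0,\Delta)$, we can therefore choose $q_0$ so that $\sum_\gamma e(\gamma)\le W$.

Let $\ell_P$ be the tangent affine function of $m$ at $P$. When $P$ moves along $\gamma$, $m_u(P)$ is constant, so $d\ell_P(t,u)=(t-t_P)\,dm_t(P)$. Hence

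$$\sup_R|\ell_P-\ell_{P'}|\le\tau\int_P^{P'}|dm_t|,\qquad P,P'\in\gamma, \tag{4}$$

where the integral is along $\gamma$. Fix one such tangent function $\ell_\gamma$ for each curve. Then $|m-\ell_\gamma|\le e(\gamma)$ on $\gamma$.

*Step 2. Removing excursions.* Call the components of the complement of the curves *faces*. Each curve separates $R$ into two parts, so the faces and curves are the vertices and edges of a tree. On each face, $m_u$ stays in one cell of the grid $q_0+\Delta\mathbb Z$.

Fix $t$ in the interior of $S$ such that the segment $\{t\}\times I$ is transversal to all curves and contains none of their endpoints. Almost every $t$ qualifies. Let

$$F_0,\gamma_1,F_1,\dots,\gamma_k,F_k$$

be the path in the tree from the face containing $(t,0)$ to the face containing $(t,1)$. The segment crosses each $\gamma_i$ an odd number of times, and every other curve an even number of times.

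Deleting the edges $\gamma_i$ leaves $k+1$ subtrees. Put $i(u)=i$ when the face of $(t,u)$ belongs to the subtree containing $F_i$. If $(t,u)\in F_{i(u)}$, put $\rho(u)=m_u(t,u)$. Otherwise a unique curve bordering $F_{i(u)}$ separates $(t,u)$ from that face, and we let $\rho(u)$ be its level. In both cases $\rho(u)$ lies in the closed grid cell of $F_{i(u)}$. We claim that

$$\int_0^1|m_u(t,u)-\rho(u)|\,du\le2\sum_{\gamma\notin\{\gamma_1,\dots,\gamma_k\}}e(\gamma). \tag{5}$$

Let $\gamma$ be a curve off the path that borders a face of the path. Let $q$ be its level, and let $D$ be the side of $\gamma$ away from the path. The region $D$ contains neither $(t,0)$ nor $(t,1)$. Its contribution to the left side of (5) is the total variation of $v(u)=m(t,u)-qu$ on $\{u:(t,u)\in D\}$.

The critical points of $v$ are the crossings with curves of level $q$, and they are nondegenerate by transversality. The total variation is thus a signed sum of critical values, with sign $-\operatorname{sgn}m_{uu}$. Crossings of $\gamma$ are counted once. Crossings of the curves of level $q$ inside $D$ are counted twice.

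Each of these curves has an even number of crossings. Their signs alternate along the curve, because its tangent is $(m_{uu},-m_{tu})$. Pair consecutive crossings $P,P'$, using disjoint subarcs. The corresponding values of $v$ are $\ell_P(t,0)$ and $\ell_{P'}(t,0)$. By (4), the signed sum over one curve is at most its weight in absolute value. The regions $D$ are disjoint, and (5) follows.

*Step 3. Locating the changes of slope.* Let $q_i$ be the level of $\gamma_i$. For $1\le i<k$ put $\delta_i=q_{i+1}-q_i\in\{0,\pm\Delta\}$. From now on, sums run over the $i$ with $\delta_i\ne0$. For these $i$, define an affine function $\lambda_i$ and a number $r_i$ by

$$(\ell_{\gamma_{i+1}}-\ell_{\gamma_i})(t',u)=\delta_i\,(u-\lambda_i(t')),\qquad t'\in S,$$

$$\Delta r_i=e(\gamma_i)+e(\gamma_{i+1})+\int_{\{i(u)=i\}}|m_u-\rho|\,du .$$

By (5), $\sum\Delta r_i\le2W$.

Call $[a,b]$ a *passage* for $i$ if $(t,a)\in\gamma_i$, $(t,b)\in\gamma_{i+1}$, and $i(u)=i$ between $a$ and $b$. On a passage, $\rho$ lies between $q_i$ and $q_{i+1}$. Hence for some $\xi\in[a,b]$,

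$$\int_a^b\rho\,du=q_i(b-a)+\delta_i(b-\xi).$$

On the other hand,

$$\ell_{\gamma_{i+1}}(t,b)-\ell_{\gamma_i}(t,a)=q_i(b-a)+\delta_i(b-\lambda_i(t)).$$

Comparing both left sides with $m(t,b)-m(t,a)$ gives $|\xi-\lambda_i(t)|\le r_i$. So every passage for $i$ contains a point within $r_i$ of $\lambda_i(t)$.

If $i(u)>i$, some passage for $i$ lies below $u$. If $i(u)<i$, one lies above $u$. Therefore $1\{i<i(u)\}=1\{u>\lambda_i(t)\}$, unless $i=i(u)$ or $|u-\lambda_i(t)|\le r_i$. Also, $\rho(u)$ is within $\Delta$ of $q_1+\sum\delta_i1\{i<i(u)\}$. It follows that

$$\Big|\rho(u)-q_1-\sum\delta_i1\{u>\lambda_i(t)\}\Big|\le2\Delta+\Delta\sum1\{|u-\lambda_i(t)|\le r_i\}. \tag{6}$$

If $k=0$, this holds with any $q_1$ in the cell of $F_0$.

*Step 4. Curves ending on the top or bottom side.* Suppose that $\gamma_i$ has an endpoint on the top side. The part of that side between this endpoint and $(t,1)$ joins the two sides of $\gamma_{i+1}$, so $\gamma_{i+1}$ also has an endpoint there. Hence the curves that touch the top form a final segment of the list $\gamma_1,\dots,\gamma_k$. Likewise, those that touch the bottom form an initial segment.

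The remaining curves of the list join the left side to the right side. Conversely, every curve joining these two sides is in the list, and the order of such curves does not depend on $t$. Let $G_0(t,u)$ be the sum of $\delta_i1\{u>\lambda_i(t)\}$ over consecutive pairs of left-to-right curves. Its coefficients and lines do not depend on the $t$ fixed in Step 2. The partial sums of its coefficients are differences of two values of $m_u$, so they are bounded by 2.

If $\gamma$ touches the top, then $|\ell_\gamma(t,1)-m(t,1)|\le e(\gamma)+2\tau$, since both functions are 1-Lipschitz in $t$. So if $\gamma_i$ and $\gamma_{i+1}$ both touch the top,

$$|1-\lambda_i(t)|\le\frac{W+4\tau}\Delta\le\frac1{400}+\frac15<\frac14 .$$

The corresponding indicator in (6) is then constant on $[1/4,3/4]$. The same holds if both curves touch the bottom. Apart from these pairs and those in $G_0$, there are at most two values of $i$. Consequently, for $1/4\le u\le3/4$ and a suitable $c(t)$,

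$$|m_u-c(t)-G_0|\le4\Delta+|m_u-\rho|+\Delta\sum1\{|u-\lambda_i(t)|\le r_i\}. \tag{7}$$

The last two terms have total integral at most $6W$.

*Step 5. Uncrossing the lines.* The lowest passages for successive $i$ occur in increasing order. By Step 3, for almost every $t$ there is therefore a nondecreasing sequence $\xi_i\in I$, indexed by the terms of $G_0$, with $\sum\Delta|\xi_i-\lambda_i(t)|\le2W$. By compactness, such sequences also exist at the two endpoints of $S$.

Interpolate these two sequences linearly. This gives ordered lines $\widetilde\lambda_i$ with values in $I$, and by convexity $\sum\Delta|\widetilde\lambda_i-\lambda_i|\le2W$ throughout $S$. Replace $\lambda_i$ by $\widetilde\lambda_i$ in $G_0$. The result is a ruled step function $G$ with $\int|G-G_0|\,du\le2W$ for every $t$. Together with (7), this proves (3). □

A ruled step function may have arbitrarily many lines. We next show that after smoothing at scale $w$, it is described by about $1/w$ numbers.

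Let $\phi$ be the probability density proportional to $\exp(-1/(1-u^2))$ on $(-1,1)$, with distribution function $\Phi$. Put $\Psi(u)=\Phi(2u)-\Phi(u)$. Then $\Psi$ is odd, bounded by 1 and supported in $[-1,1]$. Both $\psi=\phi$ and $\psi=\Psi$ satisfy the standard Gevrey bounds

$$\|\psi^{(j)}\|_\infty\le B^{j+1}(j!)^2,\qquad j\ge0,$$

for an absolute $B\ge1$. Define

$$T^\psi_wG(t,z)=\int_0^1\psi\Big(\frac{z-u}w\Big)G(t,u)\,du .$$

Below, to record an object with $b$ bits means to assign it one of at most $2^b$ labels.

**Lemma 2.** *Let $0<\epsilon\le1/16$, $L=\log(1/\epsilon)$, $\epsilon\le w\le1$ and $\psi\in\{\phi,\Psi\}$. The ruled step functions on a given $S\times I$ can be recorded with $CL^4/w$ bits, so that equal records imply $\sup|T_w^\psi G-T_w^\psi G'|\le\epsilon$.*

**Proof.** Rescale $S$ to $[0,1]$. Join $(0,0)$, the points $(\lambda_i(0),\lambda_i(1))$ and $(1,1)$ by a polygonal path $(a(s),b(s))$, parametrized by $s=a+b\in[0,2]$. Both coordinates are nondecreasing, because the lines are ordered. Put

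$$y(t,s)=(1-t)a(s)+tb(s),\qquad \overline G(s)=\sum_i\delta_i1\{s>\lambda_i(0)+\lambda_i(1)\}.$$

Then $|\overline G|\le2$. A change of variables in each term gives

$$T_w^\psi G(t,z)=\int_0^2\psi\Big(\frac{z-y(t,s)}w\Big)\overline G(s)\,\big[(1-t)a'(s)+tb'(s)\big]\,ds. \tag{8}$$

Let $r$ be a positive integer and $h=w/(4Br)$. Cut $[0,2]$ into $\lceil2/h\rceil$ equal pieces. On each piece, choose $(a_0,b_0)\in h\mathbb Z^2$ such that $\alpha=(a-a_0)/(2h)$ and $\beta=(b-b_0)/(2h)$ lie in $[-1,1]$. There the argument of $\psi$ in (8) equals

$$\frac{z-(1-t)a_0-tb_0}w-\frac{(1-t)\alpha+t\beta}{2Br}.$$

Expand $\psi$ about the first term, up to degree $r-1$. The coefficient of $[(1-t)\alpha+t\beta]^j$ is at most $Bj!/(2r)^j\le B2^{-j}$ in absolute value. The remainder is at most $B2^{-r}$. Each power $[(1-t)\alpha+t\beta]^j$ is a convex combination of monomials in $\alpha,\beta$.

For each piece, record $(a_0,b_0)$. Record also, to precision $2^{-r}$, the moments over that piece,

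$$h^{-1}\int\alpha^j\beta^l\,\overline G\,a'\,ds,\qquad h^{-1}\int\alpha^j\beta^l\,\overline G\,b'\,ds,\qquad j+l<r .$$

They lie in $[-2,2]$. Equal records give values of (8) that differ by at most $C2^{-r}$, which is at most $\epsilon$ for some $r\le CL$. The number of bits is at most $Ch^{-1}(r^3+\log(1/h))\le CL^4/w$. □

**Lemma 3.** *Let $M\ge1$, $0<\epsilon\le1/16$ and $L=\log(1/\epsilon)$. The functions $m\in C^\infty(I^2)$ with*

$$m(0,0)=0,\qquad|\nabla m|\le1,\qquad\int_{I^2}|\det\nabla^2m|\le M$$

*can be recorded with $C\sqrt M L^6/\epsilon$ bits, so that two functions with equal records are within $C\epsilon L^{3/2}$ in $L^2(\Omega)$, where $\Omega=I\times[3/8,5/8]$.*

**Proof.** Uniformly bounded 1-Lipschitz functions on $I^p$ have sup-norm entropy $O(\epsilon^{-p})$ (Kolmogorov and Tikhomirov 1959). We may therefore assume $M\le\epsilon^{-2}$.

On $\Omega$, put $A_wm=w^{-1}T_w^\phi m$ for $w\le1/8$. Then $|m-A_wm|\le w$, and integration by parts gives $A_{w/2}m-A_wm=T_w^\Psi m_u$. Hence

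$$\Big|m-A_{1/8}m-\sum_wT_w^\Psi m_u\Big|\le\epsilon\quad\text{on }\Omega, \tag{9}$$

where the sum is over the $O(L)$ dyadic $w\in[\epsilon,1/8]$.

*The coarse term.* On a vertical strip of width at most $\epsilon$, the function $m$ is almost everywhere within $2\epsilon$ of a ruled step function with horizontal lines. By Lemma 2, $CL^4/\epsilon$ bits determine $A_{1/8}m$ to within $C\epsilon$.

*The record at scale $w$.* Put $\tau=\epsilon/(w\sqrt M)$, so that $\epsilon^2\le\tau\le1$. Call the integral of $|\det\nabla^2m|$ over $S\times I$ the mass of $S$. Divide the $t$-interval into $\lceil1/(\epsilon^2\tau)\rceil$ equal parts, and discard those of mass greater than $\tau M$. At most $1/\tau$ parts are discarded, and their total length is at most $\epsilon^2$.

Merge the other parts, from left to right, into maximal intervals $S$ of length at most $\tau$ and mass at most $\tau M$. The union of two adjacent intervals violates one of these bounds, so there are $O(1/\tau)$ intervals. Record their endpoints with $CL/\tau$ bits.

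Let $\Delta$ range over the numbers $20\cdot2^j\epsilon/w$, $j\ge0$, that do not exceed 1. There are $O(L)$ of them, and each is at least $20\tau\sqrt M$. For every $S$ and $\Delta$, take $G$ from Lemma 1 and record it by Lemma 2 with $\psi=\Psi$. Each pair $(w,\Delta)$ costs at most

$$\frac{CL^4}{\tau w}=\frac{C\sqrt ML^4}\epsilon$$

bits. The total is $C\sqrt ML^6/\epsilon$.

*The error at scale $w$.* Let $m$ and $\widetilde m$ have equal records, and put $d_w=T_w^\Psi(m_u-\widetilde m_u)$. For $z\in[3/8,5/8]$, the operator $T_w^\Psi$ uses only $u\in[1/4,3/4]$ and annihilates $c(t)$. Its norms on $L^1$ and $L^\infty$ are at most $2w$. By (3), on each $S$,

$$|T_w^\Psi m_u-T_w^\Psi G|\le8w\Delta+\mathcal E(t,z),\qquad\int\mathcal E(t,z)\,dz\le16wW=\frac{16\epsilon^2}{w\Delta},$$

for almost every $t$ and some $\mathcal E\ge0$. The same holds for $\widetilde m$.

Let $\Omega'$ be $\Omega$ without the discarded strips. Since $\epsilon\le w\Delta$, Lemma 2 gives

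$$\int_{\Omega'}(|d_w|-17w\Delta)_+\le\frac{32\epsilon^2}{w\Delta}.$$

We also have $|d_w|\le4w\le1$. Given $340\epsilon\le s\le4w$, choose $\Delta$ with $17w\Delta\le s<34w\Delta$. This shows that $\int_{\Omega'}(|d_w|-s)_+\le C\epsilon^2/s$. For $s>4w$ that integral is zero. Therefore

$$\int_{\Omega'}(|d_w|-340\epsilon)_+^2=2\int_{340\epsilon}^\infty\Big[\int_{\Omega'}(|d_w|-s)_+\Big]ds\le C\epsilon^2L .$$

The discarded strips contribute at most $\epsilon^2$ to $\int d_w^2$. So $\|d_w\|_{L^2(\Omega)}\le C\epsilon\sqrt L$. Summing over $w$ in (9) completes the proof. □

**Proof of Proposition 1.** Approximate in the $C^2$ norm, multiply by a factor close to one, and replace $\kappa$ by $\kappa+1$. In this way we may assume that the functions are $C^\infty$. We may also assume that $\epsilon$ is small. Put $L=\log(1/\epsilon)$.

We first control the negative part of the determinant. We use the classical identity

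$$\det\nabla^2m=\partial_t\partial_u(m_tm_u)-\tfrac12\partial_t^2(m_u^2)-\tfrac12\partial_u^2(m_t^2).$$

Let $Q$ be a square of side $d$ whose concentric dilate $8Q$ lies in $I^2$. Choose a smooth $0\le\chi\le1$, equal to 1 on $4Q$ and supported inside $8Q$, with $|\nabla^2\chi|\le Cd^{-2}$. Two integrations by parts give $|\int\chi\det\nabla^2m|\le C$. Hence

$$\int_{4Q}|\det\nabla^2m|\le2\int\chi(\det\nabla^2m)_+-\int\chi\det\nabla^2m\le M:=C(1+\kappa). \tag{10}$$

Now take the maximal dyadic squares $Q$ with $8Q\subset I^2$. They tile the open square. Those of side $d$ lie within $Cd$ of the boundary, so there are $O(1/d)$ of them.

The squares with $d<4\epsilon$ lie in a layer of width $C\epsilon$. Recording $O(1/\epsilon)$ values of $m$ to precision $\epsilon$ determines $m$ on this layer to within $C\epsilon$.

For $d\ge4\epsilon$, let $\mathbf x_Q$ be the lower left corner of $4Q$, and record $m(\mathbf x_Q)$ to precision $\epsilon$. Apply Lemma 3, with accuracy $\epsilon/(4d)$, to

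$$\mathbf x\mapsto\frac{m(\mathbf x_Q+4d\,\mathbf x)-m(\mathbf x_Q)}{4d}.$$

This rescaling preserves the gradient bound and the integral (10), and $Q$ corresponds to $[3/8,5/8]^2$. We spend $C\sqrt M\,dL^6/\epsilon$ bits and determine $m$ in $L^2(Q)$ to within $Cd\epsilon L^{3/2}$.

There are $O(L)$ values of $d$, and $\sum_Qd^2\le1$. Thus $C\sqrt ML^7/\epsilon$ bits determine $m$ in $L^2(I^2)$ to within $C\epsilon L^{3/2}$. Replacing $\epsilon$ by $c\epsilon L^{-3/2}$ proves the proposition, since $7+3/2\le9$. □

**Remark 3.** The device in Lemmas 2 and 3 of decomposing by scale across a family of curves, and using polynomials along them, is akin to the bandelets of Le Pennec and Mallat (2005). There the geometric regularity is assumed. Here it is deduced from the bound on $J_1$.

## 3 Estimation of the regression function

Constants now depend only on $p$ and on the bounds in Appendix 1. Throughout, $n\ge2$.

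**Proposition 2.** *Let $p=2$.*

(i) *Under* **A 1** *and* **A 2**, *there is an estimator $\widehat m$, constructed from the data and $C^{\sigma^2}$ alone, such that for every measurable $m$ with $|m|\le1$,*

$$MISE(m,\widehat m)\le C\inf_{g\in\mathcal L_2}\Big\{\|m-g\|_{L^2}^2+(1+J_1(g))^{1/3}\,n^{-2/3}\log^6n\Big\}. \tag{11}$$

(ii) *Under* **A 1–3**, *for $0\le\kappa\le\sqrt n$,*

$$c\,(1+\kappa)^{1/3}n^{-2/3}\le R_n(2,1,\kappa)\le C\,(1+\kappa)^{1/3}n^{-2/3}\log^6n .$$

**Remark 4.** Let $m\in\mathcal L_2$, and let $f$ and $\sigma^2$ be bounded above and below. Then (2) and (11) give, for every $n\ge2$,

$$MISE(m,\widehat m)\le C\big(AMISE_{VS}+n^{-2/3}\big)\log^6n,$$

where $C$ also depends on the kernel. The same bound holds with the optimal diagonal AMISE of Nishida and Kanazawa (2011), which is an infimum over fewer matrices. By (ii) with $\kappa=0$, the term $n^{-2/3}$ cannot be dropped.

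**Proof of (i).** For $k\ge0$ put $\epsilon_k=(2^{k/2}n^{-1}\log^9n)^{1/3}$. If $\epsilon_k\le1/2$, take a minimal $\epsilon_k$-net of $\mathcal F_2(1,2^k)$ and truncate its members to $[-1,1]$. Otherwise take the set $\{0\}$. In either case the covering radius is at most $2\epsilon_k$. By Proposition 1, the logarithm of the cardinality is at most $Cn\epsilon_k^2$.

Spread prior mass $2^{-k-1}$ uniformly over the $k$-th net, and use the estimator of Appendix 2. Given $g\in\mathcal L_2$, choose the least $k$ with $2^k\ge1+J_1(g)$. Lemma 4 in that appendix bounds the MISE by

$$C\Big(\|m-g\|_{L^2}^2+\epsilon_k^2+\frac{k+1}n\Big).$$

Since $(k+1)/n\le C\epsilon_k^2$, this proves (11). □

**Proof of (ii).** The upper bound follows from (i). For this and the later lower bounds we use Assouad's lemma (Tsybakov 2009, section 2.7) in the following form. Let $b_1,\dots,b_D$ have disjoint supports and a common value $\int b_j^2=a\le1/n$. Put $m_\omega=m_0+\sum_j\omega_jb_j$ for $\omega\in\{0,1\}^D$. Under **A 1–3**, neighboring $\omega$ give sample distributions with bounded Kullback–Leibler divergence. Therefore

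$$\inf_{\widehat m}\max_\omega MISE(m_\omega,\widehat m)\ge cDa. \tag{12}$$

For $\kappa\le1$, take $N=\lceil n^{1/3}\rceil$ and $m_0=0$. Use the $N$ functions $N^{-1}b(Nx_1-j)$, $0\le j<N$, where $b\ne0$ is a fixed, sufficiently small smooth function supported in $(0,1)$. Every $m_\omega$ lies in $\mathcal L_2$ and has $J_1=0$. The bound (12) is $cN^{-2}$.

For $1\le\kappa\le\sqrt n$, take $N=\lceil(\kappa n)^{1/6}\rceil$ and $m_0=0$. Use the $N^2$ functions

$$\sqrt\kappa\,N^{-2}\,b(N\mathbf x-\mathbf j),\qquad\mathbf j\in\{0,\dots,N-1\}^2,$$

where $b\ne0$ is fixed, sufficiently small, smooth and supported in $(0,1)^2$. Since $\sqrt\kappa\le N$, every $m_\omega$ lies in $\mathcal L_2$. Moreover, $J_1(m_\omega)\le\kappa J_1(b)\le\kappa$ and $a=\kappa N^{-6}\int b^2\le1/n$. The bound (12) is $c\kappa N^{-4}\ge c'\kappa^{1/3}n^{-2/3}$. □

We now show that the VS exponent cannot be lowered and that the dimension cannot be raised.

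**Proposition 3.** *Assume* **A 1–3**. *Then $c\,n^{-2/(p+2)}\le R_n(p,\theta,\kappa)\le Cn^{-2/(p+2)}$ in each of the following cases.*

(i) *$p=2$, $0<\theta<1$ and $\kappa>0$.*

(ii) *$p\ge3$, $\theta>0$ and $\kappa\ge0$.*

For the upper bound in both cases, apply Lemma 4 to a sup-norm net of $\mathcal L_p$ with radius $\epsilon=n^{-1/(p+2)}$ and logarithmic size $O(\epsilon^{-p})$. For the lower bounds put $N=\lceil2n^{1/(p+2)}\rceil$, and let $\mathbf j$ range over $\{1,\dots,N-1\}^p$.

**Proof of (i).** Let $b_\delta$ be the pyramid $(1/4-|x_1|-|x_2|)_+$, mollified at a small radius $\delta$. Its gradient is bounded, and its Hessian is $O(1/\delta)$. At distance more than $C\delta$ from the five vertices, $b_\delta$ is locally an affine function plus a function of one linear form. Its Hessian determinant vanishes there. Thus, for a small constant $c_0$, the functions

$$m_\omega(\mathbf x)=\frac{c_0}N\sum_{\mathbf j}\omega_{\mathbf j}\,b_\delta(N\mathbf x-\mathbf j)$$

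lie in $\mathcal L_2$ and satisfy $J_\theta(m_\omega)\le CN^{2\theta}\delta^{2-2\theta}$. This is at most $\kappa$ for small $\delta$, while $\int b_\delta^2$ stays bounded away from zero. Now (12) gives $cN^{-2}$. □

**Proof of (ii).** Fix a smooth $b\ne0$ supported in the ball of radius $1/8$, with second derivatives bounded by 1. For a small constant $c_0$, the functions

$$m_\omega(\mathbf x)=\frac{c_0}N\Big[\cos(2\pi Nx_1)-\cos(2\pi Nx_2)+\sum_{\mathbf j}\omega_{\mathbf j}\,b(N\mathbf x-\mathbf j)\Big]$$

lie in $\mathcal L_p$. On the support of each bump both cosines are at least $1/\sqrt2$, so $\partial_1^2m_\omega<0<\partial_2^2m_\omega$. Off these supports, $\partial_3^2m_\omega=0$. The Hessian is therefore nowhere definite, and $J_\theta(m_\omega)=0$. Again (12) gives $cN^{-2}$. □

**Remark 5.** The failure in (i) is not caused by the use of full matrices. For fixed $N$, the Hessian of $m_\omega$ is $O(1/\delta)$ on a set of area $O(\delta)$ and vanishes elsewhere. So $\int|\nabla^2m_\omega|^{2/3}\to0$ as $\delta\to0$. The AMISE of the scalar and of the diagonal MSE minimizing bandwidths therefore also tends to zero on this family.

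## 4 Discussion

The usual objection to variance stabilization is that, within a given class of matrices, a constrained minimum of the AMISE cannot be smaller than the unconstrained one. For bivariate Lipschitz functions, Propositions 2 and 3 show that these two numbers carry different information. The VS value gives a finite-sample risk bound, up to logarithms and an additive $n^{-2/3}$, although the shape of the window is optimized freely at every point. The unconstrained value can be arbitrarily small on a class that is as hard as the whole Lipschitz ball.

The results also quantify the cancellation of the leading bias at saddle points. In the plane, knowing that the Hessian is nowhere definite improves the minimax rate from $n^{-1/2}$ to $n^{-2/3}$, up to logarithms. This is the same improvement that convexity gives. In higher dimensions that knowledge does not improve the rate.

Three questions remain open. We do not know whether the logarithms in Proposition 1 can be removed. The estimator in Appendix 2 uses very large nets, and we do not know whether (11) can be attained in polynomial time. Finally, our results concern the risk predicted by the VS bandwidth. They do not show that an LL estimator with a data-driven VS bandwidth, or any other estimator with constant variance, attains that risk.

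## Appendix 1

**Assumptions**

**A 1** The pairs $(\mathbf X_i,Y_i)$ are i.i.d., and $\mathbf X_i$ has a density $f\le C^f$ on $I^p$.

**A 2** $E[U_i|\mathbf X_i]=0$ and $\sigma^2(\mathbf x)\le C^{\sigma^2}$, where $C^{\sigma^2}$ is known.

**A 3** Given $\mathbf X_i=\mathbf x$, the error is $N(0,\sigma^2(\mathbf x))$. The functions $f$ and $\sigma^2$ do not depend on $m$, and satisfy $f\ge C_f>0$ and $\sigma^2\ge C_{\sigma^2}>0$. This assumption is used only for lower bounds.

## Appendix 2

We aggregate countably many functions $g_j:I^p\to[-1,1]$ with prior weights $\pi_j>0$ summing to one. The procedure is a variant of the multiplicative weights of Cesa-Bianchi, Mansour and Stoltz (2007). A quadratic term in the manner of Catoni (2012) lets us assume only two moments.

**Stage 1.** Put $V=4+C^{\sigma^2}$, $\eta=1/(6V)$ and $w_{1j}=\pi_j$.

**Stage 2.** For $i=1,\dots,n$, compute

$$\widehat g_i=\frac{\sum_jw_{ij}g_j}{\sum_jw_{ij}},\qquad d_{ij}=(g_j-\widehat g_i)(\mathbf X_i),\qquad z_{ij}=\eta\,(Y_i-\widehat g_i(\mathbf X_i))\,d_{ij},$$

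$$w_{i+1,j}=w_{ij}\big(1+z_{ij}+z_{ij}^2-\eta^2Vd_{ij}^2\big).$$

**Stage 3.** Return $\widehat m=n^{-1}\sum_i\widehat g_i$.

**Lemma 4.** *Under* **A 1** *and* **A 2**, *if $|m|\le1$, then for every $j$,*

$$MISE(m,\widehat m)\le\int(g_j-m)^2f\,d\mathbf x+\frac{12V\log(1/\pi_j)}n .$$

**Proof.** The weights are positive, because $1+z+z^2\ge3/4$ and $\eta^2Vd_{ij}^2\le1/36$. Given $\mathbf X_i$ and the earlier observations, the conditional mean of $z_{ij}^2$ is at most $\eta^2Vd_{ij}^2$. Also $\sum_jw_{ij}z_{ij}=0$. Hence $E\sum_jw_{n+1,j}\le1$, and Jensen's inequality gives $E\log w_{n+1,j}\le0$.

Since $(1+z+z^2)(1-z+z^2)\ge1$, we have $\log(1+z+z^2)\ge z-z^2$. The logarithm has derivative at most 2 on $[1/2,\infty)$, so

$$\log\frac{w_{i+1,j}}{w_{ij}}\ge z_{ij}-z_{ij}^2-2\eta^2Vd_{ij}^2 .$$

Take expectations and use $3\eta V=1/2$. This gives

$$E\log\frac{w_{i+1,j}}{w_{ij}}\ge\eta\,E\Big[(m-\widehat g_i)(\mathbf X_i)\,d_{ij}-\tfrac12d_{ij}^2\Big]=\frac\eta2\,E\int\big[(m-\widehat g_i)^2-(m-g_j)^2\big]f\,d\mathbf x .$$

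Summing over $i$ and using the convexity of the square proves the lemma. □
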